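# Two Extra Degrees of Freedom per Step: Analysis of Variance for Randomized Dyadic Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chen grow multivariate dyadic regression trees (MDRTs) by drawing each action with probability proportional to the drop in squared error that it produces. We ask how much noise this search fits. For Gaussian errors the answer is at most two extra degrees of freedom per action, whatever the design, the regression function or the number of covariates. After these degrees of freedom are moved from the residual to the model, the fitted noise is bounded above, and the residual sum of squares below, by independent chi-square variables. The classical F-test and Scheffé intervals are then valid in finite samples, with unknown variance, on the data that grew the tree. The constant two is sharp. We also prove an oracle inequality for pruning and restarting whose penalty has no logarithm of the dimension or of the sample size.

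## 1 Introduction

A regression tree is often grown, fitted and assessed on a single sample. Its splits are chosen for fitting that sample well, so it absorbs more noise than a fixed model of the same size. This excess determines how heavily the tree must be penalized and how far its fitted values can be trusted.

Let $\mathbf x^1,\dots,\mathbf x^n\in[0,1]^d$ be fixed design points, each with $p$ responses. We collect the responses in an $n\times p$ matrix

$$Y=\mu+\epsilon, \tag{1}$$

regarded as a vector in $\mathbb R^N$ with $N=np$. The mean $\mu$ is arbitrary, and the entries of $\epsilon$ are independent $\mathcal N(0,\sigma^2)$. If $P$ is the orthogonal projector onto a fixed model of dimension $D$, then $\|P\epsilon\|^2\sim\sigma^2\chi^2_D$, independently of the residual. Selection destroys this law. Under pure noise, the best of $d$ orthogonal splits already captures about $2\sigma^2\log d$.

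Liu and Chen [13] analyze an exact penalized minimizer over MDRTs. For computation they suggest a greedy heuristic and a randomized variant, which samples each action in proportion to its gain. The variant does well in their experiments but is not analyzed. We ask: *what replaces the chi-square law for a tree grown in this way?*

Earlier work on the cost of selection falls into three groups: (i) uniform bounds, (ii) conditional inference, and (iii) deliberate randomization. Uniform bounds [4, 5] hold for every selection rule, so they must pay order $\log d$ per action. Conditional methods give exact pivots for individual contrasts in greedy trees [15] and in trees with Gaussian-perturbed gains [2], when the noise variance is known. For classification trees sampled with exponential weights they give asymptotic pivots [3]. Work in the third group limits what the selection can learn, by splitting the data [17] or adding calibrated noise [18, 21]. Of these, [21] is closest in spirit to our work, since it keeps the classical intervals and adjusts their level.

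The degrees of freedom of feature subsampling have also been studied, empirically in [14] and for orthogonal designs in [7]. MARS [10] charges a few extra degrees of freedom per knot on heuristic grounds. We know of no earlier result in which adding a constant per step makes the analysis of variance valid after a response-driven search, for all designs and means.

We make two contributions.

(i) For a tree with $D$ parameters grown by $K$ randomized actions, the analysis of variance becomes valid when $D$ is replaced by $D+2K$. This improves the order $K\log d$ of the uniform bounds to a sharp $2K$. The sampling rule is unchanged, no data are held out, and $\sigma$ need not be known. For example, a piecewise constant tree with one response and $K$ splits can be tested with $3K$ and $n-1-3K$ degrees of freedom.

(ii) A penalty proportional to $D+2K$ gives an oracle inequality for growing, pruning and restarting. This extends to sampling by the $\beta$th power of the gain, with $2\beta$ in place of $2$.

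Section 2 describes the search, and Section 3 proves the main theorem. Section 4 treats pruning, restarts and other exponents. Section 5 gives exact calculations and proves sharpness. Section 6 concludes.

## 2 Randomized Multivariate Dyadic Regression Trees

We follow [13]. An MDRT $T$ partitions $[0,1]^d$ by midpoint splits, and each terminal cell carries a set of active variables. Fix a polynomial order $m$. Consider the functions that are, on each terminal cell, $p$-valued polynomials of degree at most $m$ in the active variables. Their values at the design points form a subspace $V_T\subset\mathbb R^N$, with orthogonal projector $P_T$ and dimension $D_T$. The least squares fit is $P_TY$.

Growth starts at the root with no active variables. The model there is the $p$-dimensional space $V_0$ of constants, with projector $P_0$. Two kinds of action are available at a terminal node:

- a1: make one more variable active;
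- a2: split along an active variable, both children inheriting the active set.

When $m=0$, a1 has no effect, and we allow a2 along every variable.

An action $a$ enlarges the model, so $\Pi_a=P_{T+a}-P_T$ is an orthogonal projector. It depends only on the action and on the node where the action is performed. The *gain* of $a$, which is the drop in residual sum of squares, equals $\|\Pi_aY\|^2$. Actions with $\Pi_a=0$ are called void and are discarded. From the remaining list, the randomized scheme draws $a$ with probability

$$\frac{\|\Pi_aY\|^{2\beta}}{\sum_b\|\Pi_bY\|^{2\beta}}. \tag{2}$$

The rule of [13] is $\beta=1$. Our proofs use only the following structure.

**Definition 1** *A proportional search with exponent $\beta$ runs for a bounded number of steps. At each step it either stops, or presents a finite nonempty list of nonzero orthogonal projectors and draws one by (2). The decision to stop and the list are determined by the design and the earlier draws. The search returns its record $H$ of draws and a subspace $V_H$, determined by $H$, that contains the range of every drawn projector.*

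For a record $h$, let $K_h$ be the number of draws, $P_h$ the projector onto $V_h$, and $D_h=\dim V_h$. For a tree we take $V_H=V_T$.

Let $\Pi_{h,j}$ be the $j$th drawn projector and $S_{h,j}(y)$ the $j$th denominator in (2). Since $\Pi_{h,j}P_h=\Pi_{h,j}$, for almost every $y$ we have

$$\mathbf P(H=h\mid Y=y)=\frac{\Phi_h(P_hy)}{\prod_{j=1}^{K_h}S_{h,j}(y)},\qquad \Phi_h(u)=\prod_{j=1}^{K_h}\|\Pi_{h,j}u\|^{2\beta}. \tag{3}$$

The *corrected dimension* of $h$ is

$$\nu_h=D_h+2\beta K_h. \tag{4}$$

## 3 Statistical Properties

Throughout this section $\beta=1$. We write $\mathrm{RSS}=\|Y-P_HY\|^2$, and $X\preceq X'$ when $X$ is stochastically no larger than $X'$.

We first give a benchmark that no general bound can beat. It is proved in Section 5.

**Proposition 1** *Let $m=0$ and $\mu=0$, and let the design be i.i.d. uniform on $[0,1]^d$ and independent of the noise. Make $K$ randomized splits, visiting nodes in breadth-first order and stopping early if a list is empty. If $n,d\to\infty$ in any manner with $p$ and $K$ fixed, then $\|P_H\epsilon\|^2/\sigma^2$ converges in total variation to $\chi^2_{p+(p+2)K}$.*

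The main theorem needs only a size budget.

**Assumption 1** *There is a constant $\nu<N$ such that $\nu_H\le\nu$ always.*

For $m=0$ and at most $K$ splits, we may take $\nu=p+(p+2)K$. In general a budget can be enforced by omitting from each list the actions that would exceed it.

**Theorem 1** *Under model (1) and Assumption 1, on an extension of the probability space there are independent variables $U\sim\chi^2_\nu$ and $W\sim\chi^2_{N-\nu}$ such that, almost surely,*

$$\|P_H\epsilon\|^2\le\sigma^2U\qquad\text{and}\qquad \mathrm{RSS}\ge\sigma^2W. \tag{5}$$

**Corollary 1**

*(a) With or without Assumption 1,*
$$\mathbf E\|P_HY-\mu\|^2\le\mathbf E\|P_H\mu-\mu\|^2+\sigma^2\,\mathbf E(D_H+2K_H).$$

*(b) Under Assumption 1, let $\hat\sigma^2=\mathrm{RSS}/(N-\nu)$, and let $q_\alpha$ be the upper $\alpha$ quantile of $F_{\nu,N-\nu}$. With probability at least $1-\alpha$,*
$$|\langle w,Y\rangle-\langle w,\mu\rangle|\le\hat\sigma\|w\|\sqrt{\nu q_\alpha}\qquad\text{for all }w\in V_H.$$

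*(c) Suppose the search grows a tree and $\mu\in V_0$. Conditionally on any record $H=h$ with $K_h\ge1$ and $\nu_h<N$,*
$$\frac{\|(P_h-P_0)Y\|^2/(\nu_h-p)}{\mathrm{RSS}/(N-\nu_h)}\preceq F_{\nu_h-p,\;N-\nu_h}.$$

*(d) Suppose the search grows a tree, but the rows of $\epsilon$ are i.i.d. $\mathcal N_p(0,\Sigma)$ for an unknown positive definite $\Sigma$. For each fixed nonzero $c\in\mathbb R^p$, Theorem 1 and part (b) hold for the single response $Yc$, with $N$, $\sigma^2$ and $\nu_H$ replaced by $n$, $c^\top\Sigma c$ and $D_H/p+2K_H$.*

**Remark 1** *By Proposition 1, the constant two cannot be lowered in the first inequality of (5). In that example $\mathbf E\,\mathrm{RSS}/\sigma^2\le N-\nu+o(1)$, so it cannot be lowered in the second either. The correction does not grow with $p$: for $m=0$, the ratio $\nu_H/D_H$ is at most $1+2/p$.*

**Remark 2** *Part (b) covers all cell means, their contrasts and all identifiable local polynomial coefficients at once. Its coverage is averaged over the selected tree, whereas that of [2, 15] is conditional, and we do not claim shorter intervals for a single contrast. We use "degrees of freedom" in the chi-square sense, which differs from the covariance sense of [9].*

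**Remark 3** *Definition 1 also covers arbitrary cut points, oblique splits and forward variable selection. Stopping may even depend on the gains of the actions already performed, because this only multiplies $\Phi_h$ by a function of $P_hy$.*

**Proof of Theorem 1**: We construct a variable that exceeds $\|P_H\epsilon\|^2$ and has an exact chi-square law, and then treat the residual. Two standard devices enter. Exponential auxiliary variables clear the denominators, as in Bayesian computation for choice models [6]. A likelihood ratio has mean one, as in Wald's identity [20].

We use only three facts about (3). The probabilities sum to one for almost every $y$. They do not involve $\sigma$. Each $S_{h,j}$ is a nonnegative polynomial of degree at most two that is not identically zero.

Given $(Y,H)=(y,h)$, draw independent exponential variables $\tau_1,\dots,\tau_{K_h}$ with rates $S_{h,j}(y)/(2\sigma^2)$. These rates cancel the denominators in (3). The joint density of $(H,\tau,Y)$ is therefore

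$$(2\pi\sigma^2)^{-N/2}(2\sigma^2)^{-K_h}\,\Phi_h(P_hy)\,e^{-Q_{h,\tau}(y)/(2\sigma^2)}, \tag{6}$$

where

$$Q_{h,\tau}(y)=\|y-\mu\|^2+\sum_j\tau_jS_{h,j}(y).$$

Write $y=u+z$ with $u\in V_h$ and $z\in V_h^\perp$. Let $C_{h,j}$ be the positive semidefinite matrix of the quadratic part of $S_{h,j}$ restricted to $V_h^\perp$, and put $C_\tau=\sum_j\tau_jC_{h,j}$. Completing the square in $z$ gives

$$Q_{h,\tau}(u+z)=\mathcal E(h,\tau,u)+\langle z-z^*,(I+C_\tau)(z-z^*)\rangle, \tag{7}$$

where $\mathcal E(h,\tau,u)=\min_{z\in V_h^\perp}Q_{h,\tau}(u+z)$ and $z^*=z^*(h,\tau,u)$ is the minimizer.

Since each $S_{h,j}$ is nonnegative, $\mathcal E(h,\tau,u)$ is nondecreasing in each $\tau_j$ and is at least $\|u-P_h\mu\|^2$. Thus the random variable $\mathcal E=\mathcal E(H,\tau,P_HY)$ satisfies

$$\mathcal E\ge\|P_H\epsilon\|^2. \tag{8}$$

**Lemma 1** *For every $\mu$ and every $\theta<1$,*

$$\mathbf E\Big[(1-\theta)^{\nu_H/2}\,e^{\theta\mathcal E/(2\sigma^2)}\Big]=1. \tag{9}$$

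*In particular, if $\nu_H$ is constant, then $\mathcal E/\sigma^2$ is exactly chi-square with $\nu_H$ degrees of freedom.*

**Proof**: Integrate (6) over $z$ using (7). The Gaussian integral equals $(2\pi\sigma^2)^{(N-D_h)/2}\det(I+C_\tau)^{-1/2}$. Hence $(H,\tau,P_HY)$ has density

$$f_\sigma(h,\tau,u)=\sigma^{-\nu_h}\,e^{-\mathcal E(h,\tau,u)/(2\sigma^2)}\cdot\frac{\Phi_h(u)}{(2\pi)^{D_h/2}\,2^{K_h}\det(I+C_\tau)^{1/2}}. \tag{10}$$

Neither the function $\mathcal E(h,\tau,u)$ nor the last fraction depends on $\sigma$, and $f_\sigma$ is a probability density for every $\sigma>0$. Put $\sigma'=\sigma/\sqrt{1-\theta}$. The bracket in (9), multiplied by $f_\sigma$, equals $f_{\sigma'}$, which has total mass one. □

The next lemma shows that the same $2K_h$ degrees of freedom are all that the residual can lose.

**Lemma 2** *Suppose $\nu_h<N$. For almost every $u$, conditionally on $H=h$ and $P_HY=u$, we have $\chi^2_{N-\nu_h}\preceq\mathrm{RSS}/\sigma^2$.*

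**Proof**: Rescale so that $\sigma=1$. Given $(h,\tau,u)$, the residual $z$ is Gaussian with mean $z^*$. Anderson's inequality [1] states that a centered Gaussian vector $Z$ satisfies $\mathbf P(Z+v\in B)\le\mathbf P(Z\in B)$ for every vector $v$ and every symmetric convex set $B$. Apply it to balls and average over $\tau$. This gives $\|z-z^*\|\preceq\|z\|$ conditionally on $(h,u)$.

Write $z-z^*=\rho\omega$ in polar coordinates on $V_h^\perp$. By (6) and (7), the conditional density of $(\tau,\rho,\omega)$ is proportional to

$$\rho^{N-D_h-1}\exp\Big\{-\tfrac12\big[\mathcal E(h,\tau,u)+\rho^2+\rho^2\langle\omega,C_\tau\omega\rangle\big]\Big\}.$$

Substitute $\tau=s/\rho^2$, which has Jacobian $\rho^{-2K_h}$, and integrate over $s$ and $\omega$. The density of $\rho$ is then proportional to $\rho^{N-\nu_h-1}e^{-\rho^2/2}\psi(\rho)$, where

$$\psi(\rho)=\iint\exp\Big\{-\tfrac12\big[\mathcal E(h,s/\rho^2,u)+\langle\omega,C_s\omega\rangle\big]\Big\}\,ds\,d\omega .$$

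Because $\mathcal E$ is nondecreasing in $\tau$, the function $\psi$ is nondecreasing. So $\rho^2$ has a nondecreasing likelihood ratio with respect to $\chi^2_{N-\nu_h}$. It follows that $\chi^2_{N-\nu_h}\preceq\rho^2\preceq\|z\|^2=\mathrm{RSS}$. □

To finish the proof of Theorem 1, let $\Xi$ be $\chi^2_{\nu-\nu_H}$ conditionally on all the other variables, with $\chi^2_0=0$. By (9),

$$\mathbf E\,e^{\theta(\mathcal E/\sigma^2+\Xi)/2}=(1-\theta)^{-\nu/2}\qquad\text{for all }\theta<1.$$

Hence $\mathcal E/\sigma^2+\Xi\sim\chi^2_\nu$, and (8) gives $X:=\|P_H\epsilon\|^2/\sigma^2\preceq\chi^2_\nu$.

Apply the probability integral transform to $X$, randomizing independently at any atoms, and then apply the $\chi^2_\nu$ quantile function. This produces $U\sim\chi^2_\nu$ with $U\ge X$. It is a function of $(H,P_HY)$ and the independent randomizer.

Next apply to $\mathrm{RSS}$ its conditional distribution function given $(H,P_HY)$, which is continuous, and then the $\chi^2_{N-\nu}$ quantile function. This produces $W\sim\chi^2_{N-\nu}$, independent of $(H,P_HY)$ and the randomizer, and so independent of $U$. Lemma 2 and $\nu_H\le\nu$ give $W\le\mathrm{RSS}/\sigma^2$. □

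**Proof of Corollary 1**: (a) The identity $\mathcal E/\sigma^2+\Xi\sim\chi^2_\nu$ holds for any upper bound $\nu$ on $\nu_H$. Taking means gives $\mathbf E\,\mathcal E=\sigma^2\mathbf E\nu_H$. Now use (8) and $\|P_HY-\mu\|^2=\|P_H\mu-\mu\|^2+\|P_H\epsilon\|^2$.

(b) By (5), $\|P_H\epsilon\|^2/(\nu\hat\sigma^2)\preceq F_{\nu,N-\nu}$. For $w\in V_H$ we have $|\langle w,\epsilon\rangle|\le\|w\|\,\|P_H\epsilon\|$.

(c) The gains depend only on $(I-P_0)Y$. We may therefore work in $V_0^\perp$, where the mean is zero and both $N$ and $D_h$ are reduced by $p$. Rule (2) is scale invariant, so $\mathbf P(H=h)$ does not depend on $\sigma$. Thus, for each fixed $h$, the mass of (10) is the same for all $\sigma$, and (9) holds conditionally on $H=h$. Lemma 2 is already conditional on $H$. Combine the two as above.

(d) Put $e=\Sigma c/(c^\top\Sigma c)$ and write $Y=(Yc)e^\top+Y'$. Then $Y'$ is independent of $Yc$, and we condition on it. Tree projectors act on every column by the same $n\times n$ projector. So the numerator in (3) depends on $Yc$ only through its fitted values. Each denominator is a nonzero, nonnegative quadratic polynomial in $Yc$. The three facts used in the proof of Theorem 1 therefore hold. □

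## 4 Computational Algorithm

The procedure in [13] grows a full tree, prunes it, and keeps the best of several runs. We now analyze these stages. We allow any exponent $\beta\ge1$, so the search can be made as nearly greedy as desired. For $\beta>1$ we do not obtain stochastic domination, but an exponential moment bound survives.

**Lemma 3** *For every proportional search with $\beta\ge1$ and every $\theta\in[0,1)$,*

$$\mathbf E\Big[(1-\theta)^{\nu_H/2}\,e^{\theta\|P_H\epsilon\|^2/(2\sigma^2)}\Big]\le1. \tag{11}$$

*Consequently $\mathbf E\|P_H\epsilon\|^2\le\sigma^2\,\mathbf E(D_H+2\beta K_H)$.*

**Proof**: Let $b$ be standard Gaussian on $V_h^\perp$. For $v\in\mathbb R^N$ define

$$G_h(v)=\mathbf E\prod_jS_{h,j}(v+b)^{-1}=\int_{(0,\infty)^{K_h}}\mathbf E\exp\Big\{-\sum_j\tau_jS_{h,j}(v+b)\Big\}\,d\tau .$$

Each $S_{h,j}$ is convex and even. By Prékopa's theorem [16], marginals of log-concave functions are log-concave. For each $\tau$, the last expectation is therefore an even log-concave function of $v$, and so it is nonincreasing along rays from the origin. Hence $G_h(v/\sigma)$ is nondecreasing in $\sigma$.

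Each $S_{h,j}$ is also homogeneous of degree $2\beta$. With $v=u+(I-P_h)\mu$, the density of $(H,P_HY)$ is

$$(2\pi)^{-D_h/2}\,\sigma^{-\nu_h}\,e^{-\|u-P_h\mu\|^2/(2\sigma^2)}\,\Phi_h(u)\,G_h(v/\sigma).$$

Multiplied by the bracket in (11), this is at most the same density at $\sigma'=\sigma/\sqrt{1-\theta}\ge\sigma$. That proves (11). For the mean, apply Jensen's inequality, divide by $\theta$ and let $\theta\downarrow0$. □

We assume that growth is *local*: whether a node is acted on, and which list it is offered, depend only on the design and on the actions along its path from the root. The side-length, cell-size and rank conditions of [13] are local.

Record a run as an ordered tree in which an action a1 creates one child and an action a2 creates two. A *pruning* undoes actions from the bottom of this tree upwards. In particular, variables leave an active set in the reverse order of their entry, a restriction that [13] does not impose. For a pruning $T$ with $K_T$ remaining actions, put $\nu_T=D_T+2\beta K_T$.

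Make $J$ runs, independently given $Y$, and let $\mathcal T$ be the set of all their prunings. Choose

$$\hat T\in\arg\min_{T\in\mathcal T}\ \|Y-P_TY\|^2+\lambda\sigma^2\nu_T. \tag{12}$$

This criterion is additive over actions, so one bottom-up pass per run minimizes it exactly.

**Theorem 2** *Under model (1), for local growth with $\beta\ge1$ and for $\lambda\ge12$,*

$$\mathbf E\|P_{\hat T}Y-\mu\|^2\le4\,\mathbf E\min_{T\in\mathcal T}\Big\{\|P_T\mu-\mu\|^2+\lambda\sigma^2\nu_T\Big\}+48\sigma^2\log(2J). \tag{13}$$

*Moreover, with probability at least $1-\alpha$, every $T\in\mathcal T$ satisfies*
$$\|P_T\epsilon\|^2\le4\sigma^2\{\nu_T+\log(2J/\alpha)\}.$$

**Proof**: We follow the usual weighted union bound for model selection [5, 8, 11]. The difference is that Lemma 3 lets us sum over unlabeled shapes only. Rescale so that $\sigma=1$.

The *shape* of a pruning is its ordered tree of actions with the variable labels erased. Distinct prunings of one run have distinct shapes. Consider a branching process with $0$, $1$ or $2$ children with probabilities $1/2$, $1/6$ and $1/3$. It produces a given shape with $K$ actions with probability $6^{-K}/2$. Thus $\sum_{\text{shapes}}6^{-K}\le2$.

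Fix two runs, possibly equal, and a shape for each. Reveal the draws at the internal vertices of these shapes, ancestors first and without repetition. Stop as soon as a required action is absent or of the wrong kind, and in that case return $\mathbb R^N$. Otherwise both shapes occur, as prunings $T$ and $T'$, and we return $V_T+V_{T'}$. By locality this is a proportional search. When both shapes occur, its corrected dimension is at most $\nu_T+\nu_{T'}$.

Let $R_{T,T'}$ be the norm of the projection of $\epsilon$ onto $V_T+V_{T'}$. Lemma 3 with $\theta=1/2$ gives

$$\mathbf E\Big[\mathbf 1\{\text{both shapes occur}\}\;2^{-(\nu_T+\nu_{T'})/2}\,e^{R_{T,T'}^2/4}\Big]\le1.$$

Every action raises the dimension, so $K_T\le\nu_T/3$ and $6^{K_T}2^{\nu_T/2}\le e^{\nu_T}$. Multiply the last display by $6^{-K_T-K_{T'}}$ and sum over runs and shapes:

$$\mathbf E\sum_{T,T'\in\mathcal T}\exp\big\{R_{T,T'}^2/4-\nu_T-\nu_{T'}\big\}\le4J^2.$$

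By Jensen's inequality, $Z=\max_{T,T'}(R_{T,T'}^2-4\nu_T-4\nu_{T'})$ satisfies $\mathbf EZ\le8\log(2J)$. The same argument with a single shape gives $\mathbf E\sum_T\exp\{\|P_T\epsilon\|^2/4-\nu_T\}\le2J$. Markov's inequality then proves the second claim.

For any $T\in\mathcal T$, put $x=\|P_{\hat T}Y-\mu\|$, $x_0=\|P_T\mu-\mu\|$ and $R=R_{T,\hat T}$. By (12) and $\|Y-P_TY\|\le\|Y-P_T\mu\|$,

$$x^2\le x_0^2+2\langle\epsilon,P_{\hat T}Y-P_T\mu\rangle+\lambda(\nu_T-\nu_{\hat T}).$$

The middle term is at most $2R(x+x_0)\le x^2/2+x_0^2+3R^2$. Since $R^2\le4\nu_T+4\nu_{\hat T}+Z$ and $\lambda\ge12$, we obtain $x^2\le4(x_0^2+\lambda\nu_T)+6Z$. Minimize over $T$ and take expectations. □

The oracle in (13) ranges only over the trees that were grown. The next result gives one condition under which the search finds a signal and one under which it cannot.

**Proposition 2**

*(a) Let $m\le1$ and $\beta\ge1$. Let $\Gamma=\max_a\|\Pi_a\mu\|^2$ over the actions at the root, and let $0\le\gamma<\Gamma$. The probability that the first action satisfies $\|\Pi_a\mu\|^2\le\gamma$ is at most*
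$$e^{-\Gamma/(8\sigma^2)}+d\,\big\{8\big(\gamma+(p+2\beta)\sigma^2\big)/\Gamma\big\}^\beta .$$

*(b) Let $m=\beta=1$, let the design be i.i.d. uniform, and let every list contain all nonvoid a1 actions at its node. Fix a set $S$ of $r$ variables. There is an absolute constant $C$ such that, if $d-r\ge Cn$, then for every regression function the probability that any of $J$ runs activates a variable in $S$ is at most $6Jrn^2/(d-r)+2e^{-n}$.*

**Proof**: (a) Outside an event of probability at most $e^{-\Gamma/(8\sigma^2)}$, the action attaining $\Gamma$ has gain at least $\Gamma/4$. The list has at most $d$ projectors, each of rank $p$. Since $\mathbf E(\chi^2_p)^\beta\le(p+2\beta)^\beta$, Minkowski's inequality gives
$$\mathbf E\|\Pi_aY\|^{2\beta}\le\{2\gamma+2(p+2\beta)\sigma^2\}^\beta$$
whenever $\|\Pi_a\mu\|^2\le\gamma$. Substitute these bounds in (2).

(b) Let $\tilde{\mathbf x}_k\in\mathbb R^n$ be the $k$th covariate minus $1/2$. By [19, Theorem 5.39], an $M\times n$ matrix with independent isotropic sub-Gaussian rows has least singular value at least $\sqrt M-c_1\sqrt n-t$ with probability at least $1-2e^{-c_2t^2}$. The constants depend only on the sub-Gaussian norm. Hence, with probability at least $1-2e^{-n}$, every eigenvalue of $\sum_{k\notin S}\tilde{\mathbf x}_k\tilde{\mathbf x}_k^\top$ is at least $(d-r)/24$.

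Work on this event. Let $E$ be the residual matrix of the current node, set to zero outside its cell. Activating $k$ gains at least $4\|E^\top\tilde{\mathbf x}_k\|^2/n$, and this quantity is zero if $k$ is already active or the action is void. The gains therefore sum to at least $(d-r)\|E\|^2/(6n)$, while each is at most $\|E\|^2$. So each step activates a variable in $S$ with probability at most $6rn/(d-r)$. A run has fewer than $n$ steps. □

If $\Gamma$ is of order $n$ and $\gamma=O(\log n)$, the bound in (a) tends to zero whenever $d\le n^\kappa$ with $\kappa<\beta$. Part (b) shows that $\beta=1$ with polynomially many restarts cannot reach the regime $d=\exp(n^\xi)$, in which [13] analyzes the exact minimizer.

## 5 Exact Calculations and Sharpness

**Orthogonal splits**: Let $m=0$, $\mu=0$ and $\sigma=1$. Suppose the $d$ splits at the root are mutually orthogonal, as in a two-level Hadamard design. Their gains $\Delta_1,\dots,\Delta_d$ are independent $\chi^2_p$. The normalized gains are Dirichlet$(p/2,\dots,p/2)$ and independent of their sum. With $\beta=1$, the expected gain of the drawn split is therefore

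$$\mathbf E\,\frac{\sum_k\Delta_k^2}{\sum_k\Delta_k}=(p+2)\,\frac{dp}{dp+2}.$$

Table 1 evaluates this for $p=2$, the number of responses in the simulations of [13].

Table 1: Exact expected noise captured by the first split ($p=2$, $\sigma=1$)

| Rule | Formula | $d=10$ | $d=100$ | $d=1000$ | $d\to\infty$ |
|---|---|---|---|---|---|
| Uniform | $2$ | 2.00 | 2.00 | 2.00 | 2 |
| Proportional | $4d/(d+1)$ | 3.64 | 3.96 | 4.00 | 4 |
| Greedy | $2\sum_{k\le d}1/k$ | 5.86 | 10.37 | 14.97 | $\infty$ |

**Proof of Proposition 1**: Take $\sigma=1$ and first fix the design. Each split projector acts on every column as $w_aw_a^\top$ for a unit vector $w_a\in\mathbb R^n$. Let $\bar A_{h,j}$ be the average of the projectors in the $j$th list. It has trace $p$ and operator norm $\|\bar A_{h,j}\|\le1$.

Define a second law $\mathbf Q$ for $(H,Y)$. Choose uniformly from each list. Given $H=h$, draw $Y$ from the standard Gaussian density multiplied by $\prod_j(\|\Pi_{h,j}y\|^2/p)$.

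The drawn projectors are mutually orthogonal. Under $\mathbf Q$ and given $h$, the blocks $\Pi_{h,j}Y$ and the remaining component of $Y$ are therefore independent and spherically symmetric. Size-biasing turns $\chi^2_p$ into $\chi^2_{p+2}$. So $\|P_hY\|^2\sim\chi^2_{p+(p+2)K_h}$, and $Y$ has second moment matrix $I+(2/p)\sum_j\Pi_{h,j}$. It follows that

$$\mathbf E_{\mathbf Q}\big[\langle Y,\bar A_{h,j}Y\rangle\mid H=h\big]\le p+2K\|\bar A_{h,j}\| .$$

By (3), $d\mathbf Q/d\mathbf P=\prod_j(\langle Y,\bar A_{H,j}Y\rangle/p)$. Using $\log t\le t-1$ and averaging over the design,

$$\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)\le\frac{2K}{p}\,\mathbf E_{\mathbf Q}\sum_{j\le K_H}\|\bar A_{H,j}\|. \tag{14}$$

Now consider a tree whose $K$ split coordinates are uniform on $\{1,\dots,d\}$ and independent of the design. Redrawing void splits couples it to the tree under $\mathbf Q$. With probability tending to one, each of its cells contains at least $n2^{-K-1}$ points. On that event the two trees agree and $K_H=K$.

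Condition on one cell of the design-independent tree and on which $n_B\ge2$ points lie in it. The $d$ candidate splits divide these points by independent fair coin tosses. So the number $\ell$ of nonvoid splits tends to infinity in probability. Given which splits are nonvoid, their vectors $w_a$ are independent, with exchangeable coordinates that sum to zero on the cell. Hence $\mathbf E\langle w_a,w_b\rangle^2=1/(n_B-1)$ for $a\ne b$, and conditionally

$$\mathbf E\|\bar A\|^2\le\frac1{\ell^2}\sum_{a,b}\mathbf E\langle w_a,w_b\rangle^2\le\frac1\ell+\frac1{n_B-1}.$$

Since $\|\bar A\|\le1$, the right side of (14) tends to zero. Pinsker's inequality completes the proof. □

## 6 Conclusions

Drawing an action in proportion to its gain costs at most two degrees of freedom, and this cost is attained in the limit under pure noise. The randomized scheme of Liu and Chen therefore admits closed-form finite-sample inference, and a pruning penalty that does not depend on the number of covariates. Our results concern Gaussian noise and error at the design points. We do not know whether Theorem 1 holds for $\beta>1$ with $2\beta$ in place of $2$, or whether a constant cost per action persists for general bounded noise.
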